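# Compute–Forward: How Much Simultaneous Decoding Can Gain over Sequential Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that needs linear combinations of $K$ codewords sent over a discrete memoryless multiple-access channel can decode them simultaneously or one at a time. Single-letter rate regions are known for both strategies. If the receiver wants all the messages, time sharing makes the two equivalent. Here, we show that for computation they can be far apart.

Let $\Gamma(\mathsf A)$ be the largest factor, over all such channels, by which the simultaneous region exceeds the sequential region when both are optimized over inputs and convexified. For every finite field and every coefficient matrix $\mathsf A$ without zero columns, we prove that $\gamma(\mathsf A)/8\le\Gamma(\mathsf A)\le\gamma(\mathsf A)$, where $\gamma(\mathsf A)$ is an explicit matroid covering number. If every $d$ columns are linearly independent, $5\le d\le K$, then $\Gamma/\gamma=1-O(d^{3/2}2^{-d})$. For the modulo-two sum, $\Gamma$ has order $K/\log K$. The lower bounds persist when the sequential scheme may use rate splitting, extension fields, and blocks of any fixed length. We also show that the two regions coincide on every channel if and only if each vector in the nullspace of $\mathsf A$ has at most two nonzero entries.

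## I. Introduction

On a classical multiple-access channel (MAC), simultaneous decoding is never needed. Successive cancellation reaches the corner points of the capacity region, and the remaining points follow by time sharing [2] or rate splitting [3], [4].

Compute–forward [6], which builds on an idea of Körner and Marton [5], asks the receiver for linear combinations of the codewords instead. Nazer and Gastpar decoded each combination separately and suggested that joint decoding might enlarge their region. Sequential decoders, which use earlier combinations as side information, were developed in [7], [8]. Extending their earlier work [9], Lim, Feng, Pastore, Nazer, and Gastpar [1] obtained a simultaneous-decoding region for any number of users and combinations over a discrete memoryless MAC (DM-MAC). They also proved that it contains the sequential region.

Both regions were later carried over to continuous channels in [10], in a formulation that uses matroids. Sen, Lim, and Kim [11] studied optimal decoding of the underlying code ensemble. In source coding, Lalitha et al. [12] showed that it can pay to decode jointly a larger space of combinations than the one requested.

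To our knowledge, these works do not say how much of the advantage of simultaneous decoding survives time sharing. As we will see, none of it does for two users, for recovery of all messages, or for the binary sum of three users. These are the special cases worked out in [1], so one might expect the classical equivalence to hold in general.

In this paper, we show that the advantage can be a factor linear in the number of users over large fields, and nearly linear over the binary field. We determine the largest possible factor to within a constant for every coefficient matrix without zero columns. We determine it asymptotically when short linear dependencies among the columns are absent, and we list all matrices for which there is no advantage. The main difficulty is to bound the sequential region over all input distributions, symbol mappings, and splittings into layers. We bound the rate of each decoding step by a difference of mutual informations, of the kind that occurs for wiretap channels [14]. We then charge this difference to the increment of a bounded potential function.

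Section II defines the regions and the gain, and Section III states the results. Section IV proves Theorem 1, and Section V discusses what remains open. The other proofs are in the appendices.

Logarithms are natural unless a base is shown, and $[a]^+=\max\{a,0\}$. For a matrix $\mathsf B$, we write $\operatorname{span}(\mathsf B)$ for its row span, $\mathsf B_j$ for its $j$-th row, $\mathsf B^j$ for its first $j$ rows, and $\mathsf B[J]$ for the columns indexed by $J$. The matrix $\mathsf I(\mathcal S)$ consists of the rows of the identity indexed by $\mathcal S$. The weight of a vector is its number of nonzero entries. The collision probability of $X$ is $\operatorname{cp}(X)=\sum_x p_X(x)^2$, and $\|\cdot\|$ is the Euclidean norm.

## II. Problem Statement

Consider a DM-MAC $p(y|x_1,\dots,x_K)$ with finite alphabets and a coefficient matrix $\mathsf A\in\mathbb F_q^{L\times K}$. Throughout, $\mathsf A$ has no zero column. User $k$ maps a uniform message of rate $R_k$ injectively to a sequence $u_k^n\in\mathbb F_q^n$ and chooses a channel input. The receiver must recover $\sum_k \mathsf A_{ik}u_k^n$, for every $i$, with vanishing error probability.

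An *input assignment* consists of independent variables $U_1,\dots,U_K$ on $\mathbb F_q$ and mappings $X_k=x_k(U_k)$. Put $W_{\mathsf B}=\mathsf B(U_1,\dots,U_K)^{\mathsf T}$. A matrix $\mathsf B\in\mathbb F_q^{L_{\mathsf B}\times K}$ is *admissible* if it has full row rank and $\operatorname{span}(\mathsf B)\supseteq\operatorname{span}(\mathsf A)$.

The simultaneous region $\mathscr R_{\rm joint}(\mathsf B)$ consists of the nonnegative tuples with the following property. For each full-row-rank matrix $\mathsf C$ with $L_{\mathsf B}$ columns and fewer than $L_{\mathsf B}$ rows (possibly none), there is a set $\mathcal S$ such that $\mathsf C$ stacked on $\mathsf I(\mathcal S)$ is invertible and

$$\sum_{k\in\mathcal T}\big(H(U_k)-R_k\big)\ge H(W_{\mathsf B}\mid Y,W_{\mathsf{CB}})\tag{1}$$

for every $\mathcal T$ such that $\mathsf I(\mathcal S)\mathsf B[\mathcal T]$ is invertible. The sequential region $\mathscr R_{\rm seq}(\mathsf B)$ consists of the nonnegative tuples with

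$$R_k\le H(U_k)-H(W_{\mathsf B_j}\mid Y,W_{\mathsf B^{j-1}})\quad\text{whenever }\mathsf B_{jk}\ne0.\tag{2}$$

These are the regions of [1, Theorems 1 and 2], written with non-strict inequalities so that a user may be silent. The inclusion $\mathscr R_{\rm seq}(\mathsf B)\subseteq\mathscr R_{\rm joint}(\mathsf B)$ of [1, Theorem 3] is proved by adding inequalities, so it also holds in this form.

Let $\overline{\mathscr R}_{\rm joint}$ and $\overline{\mathscr R}_{\rm seq}$ be the closed convex hulls of the unions over all input assignments and admissible matrices. The *gain* of simultaneous decoding is

$$\Gamma(\mathsf A)=\inf\big\{g:\ \overline{\mathscr R}_{\rm joint}\subseteq g\,\overline{\mathscr R}_{\rm seq}\text{ for every DM-MAC}\big\}.$$

We also consider a stronger sequential scheme. Fix a block size $t\ge1$, and proceed as follows.

1. Choose a finite extension $\mathbb F$ of $\mathbb F_q$ and any number $\mu$ of layers.
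2. Split each user into $\mu$ virtual users with independent symbols in $\mathbb F$. The user's inputs $X_k^t$ for $t$ channel uses are an arbitrary function of its $\mu$ symbols.
3. Apply (2) to the resulting $K\mu$-user channel with coefficient matrix $\mathsf A\otimes\mathsf I_\mu$. The admissible matrix may have entries in $\mathbb F$ and may mix layers.
4. Let $R_k$ be the sum of the rates of user $k$'s virtual users, divided by $t$.

Let $\overline{\mathscr R}{}^{(t)}_{\rm seq}$ be the closed convex hull of all tuples so obtained. Define $\Gamma_t(\mathsf A)$ with this region in place of $\overline{\mathscr R}_{\rm seq}$, leaving the simultaneous region unchanged. Taking $\mu=1$ and symbols with i.i.d. coordinates in $\mathbb F_{q^t}\cong\mathbb F_q^t$ shows that $\overline{\mathscr R}_{\rm seq}\subseteq\overline{\mathscr R}{}^{(t)}_{\rm seq}$. Hence $\Gamma_t\le\Gamma$.

## III. Main Results

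Define

$$\gamma(\mathsf A)=\max_{\mathsf B,\,J}\ \frac{|J|}{\operatorname{rank}\mathsf B[J]},\tag{3}$$

where $\mathsf B$ is admissible and $J$ is a nonempty set of pairwise non-proportional columns of $\mathsf B$. For fixed $\mathsf B$, the maximum over $J$ is the fractional number of independent sets needed to cover the columns, once proportional columns are identified [13].

**Theorem 1 (Gain of simultaneous decoding).** *For every $q$, every $\mathsf A$, and every $t\ge1$,*

$$\tfrac18\,\gamma(\mathsf A)\le\Gamma_t(\mathsf A)\le\Gamma(\mathsf A)\le\gamma(\mathsf A).$$

*If $s\ge2$, $K\ge2s+1$, and every $2s+1$ columns of $\mathsf A$ are linearly independent, then*

$$\Gamma_t(\mathsf A)\ge\frac{1-q^{-2s-1}}{c_s}\,\gamma(\mathsf A),\qquad c_s=1+\frac{s^2+s+1}{(s-1)\binom{2s+1}{s}}.\tag{4}$$

The proof is given in Section IV.

**Remark 1.** We have $c_2=1.7$, $c_3<1.19$, $c_6<1.006$, and $c_s=1+O(s^{3/2}4^{-s})$. These constants do not depend on $K$ or $q$.

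**Remark 2.** The proof of the upper bound does not change the input assignment, so that bound also holds for each fixed assignment. For $K\ge2$, it shows that the gain never exceeds $K/2$.

A large gain occurs even when the receiver wants only one combination.

**Corollary 1 (Modulo sum).** *For $\mathsf A=[1\ \cdots\ 1]$,*

$$\gamma(\mathsf A)=\max_{r\in\{1,2,\dots\}}\frac{\min\{K,q^{r-1}\}}{r}.$$

*Thus $\Gamma(\mathsf A)$ and $\Gamma_t(\mathsf A)$ are $\Theta\big(K/(1+\log_qK)\big)$, with absolute implied constants.*

The proof is in Appendix A. The next corollary follows from (4) with $s=\lfloor(L-1)/2\rfloor$, since $\gamma(\mathsf A)=K/L$ under its hypothesis.

**Corollary 2 (Columns in general position).** *Suppose that $5\le L\le K$ and every $L$ columns of $\mathsf A\in\mathbb F_q^{L\times K}$ are independent. Then $\Gamma(\mathsf A)$ and $\Gamma_t(\mathsf A)$ are $\big(1-O(L^{3/2}2^{-L})\big)K/L$. For $L\ge13$, both are within one percent of $K/L$.*

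When $\gamma(\mathsf A)$ is only slightly above one, Theorem 1 need not decide whether there is any gain. The next theorem does.

**Theorem 2 (When time sharing suffices).** *The following are equivalent.*

1. *$\overline{\mathscr R}_{\rm joint}=\overline{\mathscr R}_{\rm seq}$ for every DM-MAC.*
2. *Every vector in the nullspace of $\mathsf A$ has weight at most two.*
3. *One of the following holds: $\mathsf A$ has rank $K$; $\mathsf A$ has rank $K-1$ and two proportional columns; or $q=2$ and $\mathsf A$ has rank $K-2$ and three equal columns.*

The proof is in Appendix B.

**Remark 3.** The first two cases of condition 3 cover [1, Corollaries 1–3]. The third covers $\mathsf A=[1\ 1\ 1]$ over $\mathbb F_2$, the coefficient vector of [1, Example 1]. With a fourth user or any larger field, the modulo sum has a strict gain on some channel.

The channels used for Theorem 1 are very noisy. The next theorem shows that the separation also occurs near the largest possible rate.

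**Theorem 3 (Separation at high rate).** *Let $q=2$, $\mathsf A=[1\ \cdots\ 1]$, and $0<\delta<1$. For all sufficiently large $K$, there is a binary-input DM-MAC with output $(\mathbf H,\mathbf HX)$, where $\mathbf H$ is a random binary matrix, such that:*

- *$\overline{\mathscr R}_{\rm joint}$ contains the tuple in which every user has rate $1-\delta$ bits;*
- *every tuple in $\overline{\mathscr R}_{\rm seq}$ has sum rate $O(\delta^{-1}\log^2K)$.*

The proof is in Appendix C.

**Example 1.** Let $q\ge K\ge2$, let $\mathsf A=[1\ \cdots\ 1]$, and choose distinct $\omega_1,\dots,\omega_K\in\mathbb F_q$. The receiver observes independent uniform $g_0,g_1\in\mathbb F_q$ together with

$$\sum_{k=1}^K(g_0+g_1\omega_k)X_k .$$

Fix uniform inputs $X_k=U_k$. Simultaneous decoding of $\sum_kU_k$ and $\sum_k\omega_kU_k$ gives each user the rate $\frac12(1-q^{-2})\log q$. Any one combination, however, is observed only rarely, and the sequential sum rate is at most $(1+K/q)\log q$. Appendix A verifies both claims.

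The ratio tends to $K/2$ as $q\to\infty$, so the constant in Remark 2 is sharp for fixed inputs. This example does not establish the lower bounds of Theorem 1, where the sequential scheme may choose its own inputs.

## IV. Proof of Theorem 1

**Upper bound.** We use two consequences of Edmonds' results on polymatroids [13].

- (E1) Let $\Xi$ and $S_i$, $i\in I$, be finite random variables. Suppose that $\sum_{i\in I'}\sigma_i\ge H(S_{I'}\mid\Xi,S_{I\setminus I'})$ for all $I'\subseteq I$. Then $\sigma$ dominates a convex combination of the vectors $\sigma^\pi_i=H(S_i\mid\Xi,\,S_{i'}\text{ for }i'\text{ before }i)$, where $\pi$ ranges over the orderings of $I$.
- (E2) Let $x$ be a nonnegative vector on the ground set of a matroid, with $\sum_{i\in I}x_i\le\operatorname{rank}(I)$ for all $I$. Then $x$ is a convex combination of indicator vectors of independent sets.

Fix an input assignment and $R\in\mathscr R_{\rm joint}(\mathsf B)$. Partition the users into classes $E_i$ of proportional columns, and write column $k\in E_i$ as $a_k\beta_i$ with a scalar $a_k\ne0$. Put

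$$S_i=\sum_{k\in E_i}a_kU_k,\qquad \sigma_i=\min_{k\in E_i}\big(H(U_k)-R_k\big).$$

Then $W_{\mathsf B}=\sum_i\beta_iS_i$. Let $I$ be a set of classes whose vectors $\beta_i$ are independent, and let $F$ be the set of users outside these classes. We claim that $R$, with its entries in $F$ replaced by zero, lies in $\overline{\mathscr R}_{\rm seq}$.

For nonempty $I'\subseteq I$, let the rows of $\mathsf C$ be a basis of $\{c:c\beta_i=0\text{ for all }i\in I'\}$. Let $\mathcal S$ be a set for which (1) holds; it has size $|I'|$. Let $\mathcal T$ contain one minimizing user from each class in $I'$. The matrix $\mathsf B[\mathcal T]$ has rank $|I'|$ and $\mathsf{CB}[\mathcal T]=0$, so $\mathsf I(\mathcal S)\mathsf B[\mathcal T]$ is invertible. Since $W_{\mathsf{CB}}$ is a function of $(U_F,S_{I\setminus I'})$, inequality (1) gives

$$\sum_{i\in I'}\sigma_i\ge H(W_{\mathsf B}\mid Y,W_{\mathsf{CB}})\ge H(S_{I'}\mid Y,U_F,S_{I\setminus I'}).$$

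Thus (E1) applies with $\Xi=(Y,U_F)$.

For an ordering $\pi$ of $I$, put $R^\pi_k=[H(U_k)-\sigma_i^\pi]^+$ for $k\in E_i$, $i\in I$, and put $R_k^\pi=0$ on $F$. Let $F'\supseteq F$ be the set of users with $R^\pi_k=0$. Decode first each $U_k$ with $k\in F'$. Then decode the nonempty sums $\sum_{k\in E_i\setminus F'}a_kU_k$ in the order $\pi$.

These rows form an admissible matrix. The first group imposes no constraint on zero rates. The sum for class $i$ has conditional entropy at most $\sigma_i^\pi$, because the preceding rows determine $U_{F'}$ and all earlier $S_{i'}$. Hence $R^\pi$ satisfies (2). Averaging over $\pi$ as in (E1) gives each user $k\in E_i$ a rate of at least $H(U_k)-\sigma_i\ge R_k$. The region is closed under lowering rates, so the claim follows.

By (3) and (E2), there is a random independent set $I$ that contains each class with probability $1/\gamma(\mathsf A)$. Averaging the claim over $I$ gives $R/\gamma(\mathsf A)\in\overline{\mathscr R}_{\rm seq}$. This proves $\Gamma(\mathsf A)\le\gamma(\mathsf A)$.

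**Channel construction.** All our lower bounds use channels of one form. Choose a set $J$ of users and a matrix $\mathsf D\in\mathbb F_q^{\ell\times|J|}$ of rank $\ell$ with

$$\operatorname{span}(\mathsf D)\supseteq\operatorname{span}(\mathsf A[J]).$$

Its columns $d_k$, $k\in J$, are nonzero. Every input alphabet is $\mathbb F_q$. The vector

$$Z=\sum_{k\in J}d_kX_k$$

passes through a point-to-point channel with output $Y$. The receiver observes $Y$ and the inputs of the users outside $J$.

For Theorem 1, we use the following point-to-point channel $P_\epsilon$, where $0<\epsilon<1$. At each use, draw a uniformly random function $\Phi:\mathbb F_q^\ell\to\{\pm1\}$. The output is $Y=(\Phi,\tilde Y)$, where $\tilde Y\in\{\pm1\}$ has conditional mean $\epsilon\Phi(Z)$.

The negative entropy of a sign with mean $x$ has second derivative $1/(1-x^2)$. Hence the divergence between signs with means $a,b\in[-\epsilon,\epsilon]$ lies between $(a-b)^2/2$ and $(a-b)^2/(2(1-\epsilon^2))$. The values of $\Phi$ are orthonormal random variables. Therefore, for every Markov chain $W\to Z\to Y$,

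$$\frac{\epsilon^2}{2}\,\mathsf E\|p_{Z|W}-p_Z\|^2\le I(W;Y)\le\frac{\epsilon^2}{2(1-\epsilon^2)}\,\mathsf E\|p_{Z|W}-p_Z\|^2.\tag{5}$$

**Simultaneous decoding.** The next two lemmas hold for any channel from $Z$ to $Y$. All lemmas are proved in Appendix D. The condition in the first is a channel counterpart of the normalized-entropy condition in [12, Theorem 1].

**Lemma 1 (Equal rates).** *Let $R\ge0$. Suppose that, for uniform $Z$ and every matrix $\mathsf C$ with $\ell$ columns,*

$$I(Z;Y\mid\mathsf CZ)\ge(\ell-\operatorname{rank}\mathsf C)\,R.$$

*Then $\overline{\mathscr R}_{\rm joint}$ contains the tuple equal to $R$ on $J$ and zero elsewhere.*

If $\mathsf C$ has rank $c$, then $Z$ is conditionally uniform on $q^{\ell-c}$ points. Taking $W=Z$ in (5) gives $I(Z;Y\mid\mathsf CZ)\ge\frac{\epsilon^2}2(1-q^{c-\ell})$. Since $x\mapsto1-q^{-x}$ is concave and vanishes at zero, Lemma 1 applies to $P_\epsilon$ with

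$$R=\frac{\epsilon^2}{2}\cdot\frac{1-q^{-\ell}}{\ell}.\tag{6}$$

**Analysis of sequential decoding.** Consider any sequential scheme with block size $t$. For $k\in J$, let $V_{jk}$ be the total contribution of user $k$'s virtual users to the $j$-th decoded combination. Put

$$W_j=\sum_{k\in J}V_{jk},\qquad V^j=(V_{ik}:i\le j,\ k\in J).$$

The collections $(X_k^t,V_{1k},V_{2k},\dots)$ are independent across users, and they remain so given any value of $V^j$. For an observation $O$, define

$$\xi_{jk}(O)=H(V_{jk}\mid V^{j-1})-H(W_j\mid O,V^{j-1}).$$

**Lemma 2 (Reduction to single steps).** *For $k\in J$, we have $tR_k\le\sum_j[\xi_{jk}(Y^t)]^+$.*

*For the basic scheme (2), let $N_j$ be the set of users in $J$ whose first nonzero entry is in row $j$. Then, for $k\in N_j$,*

$$R_k\le\xi_{jk}(Y)=H(U_k)-H(W_j\mid Y,U_{N_1\cup\dots\cup N_{j-1}}).\tag{7}$$

To study one step, condition on a value of $V^{j-1}$ and drop the index $j$. Consider a single channel use. Put $Z_{-k}=Z-d_kX_k$, and let $\bar Z_k$ be the class of $Z$ modulo the line spanned by $d_k$. This class is a function of $Z_{-k}$.

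Given the other users' variables, $W$ is a translate of $V_k$. Thus $H(W\mid Z_{-k})\ge H(V_k)$, and $H(W\mid Y)\ge H(V_k\mid X_k)$ by data processing. It follows that

$$H(V_k)-H(W\mid Y)\le I(W;Y)-I(W;Z_{-k}),\tag{8}$$

$$H(V_k)-H(W\mid Y)\le I(V_k;X_k).\tag{9}$$

Inequality (9) also holds for any set of outputs in a block, with $X_k^t$ in place of $X_k$.

The next lemma bounds (8) by a multiple of

$$\Delta_k=\mathsf E\|p_{X_k|V_k}-p_{X_k}\|^2=\mathsf E\|p_{X_k|V_k}\|^2-\operatorname{cp}(X_k),$$

the expected increase in the collision probability of $X_k$ when $V_k$ is revealed. The bound has no additive error term. This is what allows arbitrarily many layers.

**Lemma 3 (One decoding step).** *For every $\eta>0$ there is an $\epsilon>0$, depending only on $\eta$, such that on $P_\epsilon$,*

$$I(W;Y)-I(W;Z_{-k})\le\frac{\epsilon^2}{2}(1+\eta)^3\operatorname{cp}(\bar Z_k)\,\Delta_k.$$

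For the rest of this section, assume that every set of at most $2s+1$ columns of $\mathsf D$ is independent, where $s\ge2$. Define the nonincreasing sequence

$$\theta(0)=1,\qquad\theta(i)=\binom{\max\{i,s+1\}+s}{s}^{-1}\quad(i\ge1).$$

The telescoping identity $\sum_{w\ge2s+1}\binom ws^{-1}=\frac{2s+1}{s-1}\binom{2s+1}s^{-1}$ gives $\sum_{i\ge0}\theta(i)=c_s$.

**Lemma 4 (Collision bound).** *Let $\chi_i$, $i\in J$, be independent Bernoulli variables with $\mathsf P\{\chi_i=0\}=\operatorname{cp}(X_i)$. Then*

$$\operatorname{cp}(\bar Z_k)\le\mathsf E\,\theta\Big(\sum_{i\ne k}\chi_i\Big).$$

We now add up the steps. For $\rho\in[0,1]^J$, take independent Bernoulli variables with $\mathsf P\{\chi_i=0\}=\rho_i$, and define

$$\Psi(\rho)=\mathsf E\,g\Big(\sum_{i\in J}\chi_i\Big),\qquad g(m)=\sum_{i\ge m}\theta(i).$$

The function $\Psi$ is affine in each coordinate and takes values in $[0,c_s]$. Its partial derivatives are

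$$\partial_k\Psi(\rho)=\mathsf E\,\theta\Big(\sum_{i\ne k}\chi_i\Big).$$

They are nondecreasing in every coordinate, because $\theta$ is nonincreasing.

Let $\rho^{(j)}_k$ be the collision probability of the conditional law of $X_k$ given $V^j$. Given $V^{j-1}$, the coordinates of $\rho^{(j)}$ are independent, with mean vector $\rho^{(j-1)}+\Delta$, where $\Delta\ge0$. Hence

$$
\begin{aligned}
\mathsf E[\Psi(\rho^{(j)})\mid V^{j-1}]-\Psi(\rho^{(j-1)})
&=\Psi(\rho^{(j-1)}+\Delta)-\Psi(\rho^{(j-1)})\\
&\ge\sum_{k\in J}\Delta_k\,\partial_k\Psi(\rho^{(j-1)})\\
&\ge\sum_{k\in J}\Delta_k\operatorname{cp}(\bar Z_k).
\end{aligned}
$$

The last step is Lemma 4, applied to the conditional law. Combine this with (8) and Lemma 3, take expectations, and sum over $j$. The increments of $\Psi$ telescope, and we obtain

$$\sum_{j}\sum_{k\in J}[\xi_{jk}(Y)]^+\le\frac{\epsilon^2}{2}(1+\eta)^3c_s.\tag{10}$$

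This holds for the output $Y$ of any one channel use in the block.

**Blocks of channel uses.** Follow $P_\epsilon$ by an erasure channel that passes its output with probability $\alpha$. The simultaneous rate (6) is multiplied by $\alpha$.

Let $E\subseteq\{1,\dots,t\}$ be the random set of unerased positions. On the new channel, each $\xi_{jk}$ is the average of $\xi_{jk}(Y_E)$ over $E$. Lemma 2 and convexity of the positive part give

$$t\sum_{k\in J}R_k\le\mathsf E_E\sum_{j,k}[\xi_{jk}(Y_E)]^+ .$$

For $E=\emptyset$, the inner sum is zero. The event $|E|=1$ has probability at most $t\alpha$, and (10) applies to it. The event $|E|\ge2$ has probability at most $t^2\alpha^2$, and on it (9) and the chain rule bound the inner sum by $|J|t\log q$. Thus, throughout $\overline{\mathscr R}{}^{(t)}_{\rm seq}$,

$$\sum_{k\in J}R_k\le\alpha\,\frac{\epsilon^2}{2}(1+\eta)^3c_s+\alpha^2t^2|J|\log q .$$

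Compare this with the simultaneous sum rate, and let first $\alpha$ and then $\eta$ tend to zero. We obtain

$$\Gamma_t(\mathsf A)\ge\frac{|J|}{\ell}\cdot\frac{1-q^{-\ell}}{c_s}.\tag{11}$$

**Choice of the matrix.** Under the hypothesis of (4), no two columns of $\mathsf A$ are proportional. Since $\operatorname{rank}\mathsf B[J]\ge\operatorname{rank}\mathsf A[J]$ for admissible $\mathsf B$, we have $\gamma(\mathsf A)=\max_J|J|/\operatorname{rank}\mathsf A[J]$. Choose a maximizing $J$, taking all users if $\gamma(\mathsf A)=1$. Its rank is at least $2s+1$. Let the rows of $\mathsf D$ be a basis of $\operatorname{span}(\mathsf A[J])$. Then (11) gives (4).

For general $\mathsf A$, choose $\mathsf B$ and $J$ attaining (3), and put $r=\operatorname{rank}\mathsf B[J]$. A basis of $\operatorname{span}(\mathsf B[J])$ forms a matrix with distinct columns, which we regard as elements $\omega_k\in\mathbb F_{q^r}$. As in the construction of BCH codes [16], form the columns

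$$(1,\omega_k,\omega_k^2,\omega_k^3,\omega_k^4)^{\mathsf T}.$$

Expand them over $\mathbb F_q$ and delete redundant rows. The resulting matrix $\mathsf D$ has rank $\ell\le4r+1$, and its span contains $\operatorname{span}(\mathsf B[J])$. By the Vandermonde determinant, any set of at most five columns is independent. Hence (11) applies with $s=2$.

The function $(1-q^{-\ell})/\ell$ decreases in $\ell$. For $r\ge2$, therefore,

$$\Gamma_t(\mathsf A)\ge\frac{|J|}{4.5\,r}\cdot\frac{1-2^{-9}}{1.7}>\frac{\gamma(\mathsf A)}8.$$

For $r=1$, we have $|J|=\ell=\gamma(\mathsf A)=1$, and the right side of (11) is at least $1/3.4$. This completes the proof. ∎

## V. Discussions

The upper bound has a simple meaning. Users whose columns are independent face an ordinary Slepian–Wolf problem, which sequential decoding with time sharing solves. Scheduling such groups in turn costs a factor $\gamma(\mathsf A)$. The lower bound shows that, on suitable channels, no choice of inputs or layers improves on this schedule by more than a constant factor. In particular, the rate-splitting theorem of [3], [4] has no counterpart for these compute–forward regions.

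Our results compare rate regions, and they take the largest gain over all channels. The channel in Theorem 1 depends on the block size $t$; we make no claim for a fixed channel as $t\to\infty$. Theorems 2 and 3 concern the basic sequential region with time sharing. The exact value of $\Gamma(\mathsf A)$ remains open when $\gamma(\mathsf A)>1$, and we have not optimized the constant $8$. It would also be of interest to determine the gain for the Gaussian regions of [10].

## Appendix A: Proof of Corollary 1 and Example 1

If $\mathsf B[J]$ has rank $r$, its span has a basis whose first row is all ones. The columns of this basis matrix are distinct, so $|J|\le\min\{K,q^{r-1}\}$. Conversely, adding $r-1$ rows to $\mathsf A$ can make that many columns distinct. They are then non-proportional, since their first entries equal one. This proves the formula for $\gamma$.

Taking $r=1+\lceil\log_qK\rceil$ gives $\gamma\ge K/(2+\log_qK)$. The sequence $q^{r-1}/r$ is nondecreasing, so $\gamma\le K/\lfloor1+\log_qK\rfloor$. Corollary 1 now follows from Theorem 1.

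In Example 1, $\mathsf D$ has columns $(1,\omega_k)^{\mathsf T}$, and $Y=(g,gZ)$ with $g=(g_0,g_1)$. For $\mathsf C$ of rank $c$, we have $I(Z;Y\mid\mathsf CZ)=(1-q^{c-2})\log q$. Lemma 1, whose proof uses uniform inputs, gives the stated simultaneous rate.

By (7), a user $k\in N_j$ has $R_k\le I(W_j;Y\mid U_{N_1\cup\dots\cup N_{j-1}})$. By the chain rule, the steps with $|N_j|=1$ contribute at most $I(Z;Y)\le\log q$ in total. Suppose that $|N_j|\ge2$. Given $g$ and the earlier symbols, $W_j$ is independent of $gZ$ unless $g\mathsf D$ is proportional to $\mathsf B_j$ on $N_j$. Any two entries of $g\mathsf D$ are independent and uniform, so this event has probability at most $1/q$. Each such user therefore has rate at most $(\log q)/q$. ∎

## Appendix B: Proof of Theorem 2

*Conditions 2 and 3 are equivalent.* The nullspace contains no vector of weight one. Under condition 2, two independent null vectors $u,v$ must therefore have supports of size two that meet in exactly one point. Then $u+av$ has weight three for all but one nonzero $a$, which forces $q=2$. The supports of $u$, $v$, and $u+v$ form a triangle. No set meets each of its sides in exactly one point, so there is no further nonzero null vector. Nullspaces of dimension zero, one, and two thus give the three listed cases. The converse is immediate.

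*Condition 2 implies condition 1.* If $\gamma(\mathsf A)>1$, some admissible $\mathsf B$ has a dependent set of nonzero, pairwise non-proportional columns. This gives a null vector of $\mathsf B$, and hence of $\mathsf A$, of weight at least three. Thus condition 2 forces $\gamma(\mathsf A)=1$, and Theorem 1 applies.

*Condition 1 implies condition 2.* Suppose that a null vector $z$ has support $J$ of size $\ell+1\ge3$. In the construction of Section IV, let $\mathsf D$ have nullspace spanned by the restriction of $z$ to $J$. Every $\ell$ columns of $\mathsf D$ are independent.

Let $Y$ be the set $\{Z\}$ with probability $1-\epsilon$. Otherwise, let $Y$ be the unordered pair $\{Z,Z'\}$, where $Z'$ is uniform over the other points of $\mathbb F_q^\ell$. For uniform $Z$ and $\mathsf C$ of rank $c$,

$$H(Z\mid Y,\mathsf CZ)=\frac{q^{\ell-c}-1}{q^\ell-1}\,\epsilon\log2\le\frac{\ell-c}{\ell}\,\epsilon\log2 .$$

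Define the normalized deficit

$$\Lambda(R)=\frac{1}{\epsilon\log2}\sum_{k\in J}(\log q-R_k).$$

By Lemma 1, some tuple in $\overline{\mathscr R}_{\rm joint}$ has $\Lambda=1+1/\ell$.

Put $\vartheta=(q^\ell-q^{\ell-1})/(q^\ell-1)$, which exceeds $1-1/q$. Then

$$(2+1/q)\,\vartheta>1+1/\ell.\tag{12}$$

Indeed, for $q\ge3$ the left side exceeds $14/9$. For $q=2$, it equals $5/3$ when $\ell=2$, equals $10/7$ when $\ell=3$, and always exceeds $5/4$.

Fix $\Lambda_0$ strictly between the two sides of (12). Since $\Lambda$ is affine, it suffices to show that, for small $\epsilon$, every tuple satisfying (2) has $\Lambda\ge\Lambda_0$.

Suppose that this fails along a sequence $\epsilon\to0$. Passing to a subsequence, we may fix $\mathsf B$ and the mappings $x_k$. By (7) and (9), $R_k\le H(X_k)\le H(U_k)\le\log q$ on $J$. Hence these mappings are bijections, and the distributions of the $U_k$ tend to uniform. By (7),

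$$\log q-R_k\ge H(W_j\mid Y,U_{N_1\cup\dots\cup N_{j-1}}),\qquad k\in N_j.\tag{13}$$

Let $N$ be the first nonempty $N_j$, with combination $W$. We have

$$H(W\mid Y)=(1-\epsilon)H(W\mid Z)+\epsilon H(W\mid\{Z,Z'\}).$$

This tends to zero by (13). By continuity, $W$ is a function of $Z$ under uniform inputs. Under those inputs each single $U_k$ is independent of $Z$, so $|N|\ge2$. Also, $W$ is uniform, so its values at $Z$ and $Z'$ differ with probability $\vartheta$. Thus $H(W\mid\{Z,Z'\})\to\vartheta\log2$. If $|N|\ge3$, then $\liminf\Lambda\ge3\vartheta>\Lambda_0$, a contradiction.

If $|N|=2$, there is a next nonempty $N_j$, with combination $W'$. Take uniform inputs and condition on $U_N$. The remaining $\ell-1$ symbols correspond bijectively to the values of $Z$ in an affine hyperplane, on which $W'$ takes each value equally often. The point $Z'$ lies in this hyperplane and gives a different value of $W'$ with probability

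$$\frac{q^{\ell-1}-q^{\ell-2}}{q^\ell-1}=\frac\vartheta q .$$

Therefore $H(W'\mid\{Z,Z'\},U_N)\to(\vartheta/q)\log2$. By (13), $\liminf\Lambda\ge(2+1/q)\vartheta>\Lambda_0$, again a contradiction. ∎

## Appendix C: Proof of Theorem 3

Put $b=\lceil\log_2K\rceil$, $h=\lceil6b/\delta\rceil$, and $m=h-4b$. Take $K$ large enough that $K\ge6h$.

*The channel.* In a uniform binary $h\times K$ matrix, a given set of $2h$ columns has rank at most $h-3b$ only if $3b$ independent row vectors annihilate it. This has probability at most $2^{3bh}2^{-6bh}$. There are at most $2^{2bh}$ such sets, so in some matrix all of them have rank greater than $h-3b$.

Append the all-ones row to this matrix and delete redundant rows. This gives $\mathsf D$, with $m<\ell\le h+1$. Let $J$ contain all users, and let $Y=(\mathbf G,\mathbf GZ)$, where $\mathbf G$ is a uniform binary $m\times\ell$ matrix. This channel has the stated form with $\mathbf H=\mathbf G\mathsf D$.

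*Simultaneous decoding.* Let $f(i)$ be the expected rank of a uniform binary $m\times i$ matrix. For $\mathsf C$ of rank $c$, we have $I(Z;Y\mid\mathsf CZ)=f(\ell-c)\log2$. The increments of $f$ are nonincreasing. The left kernel of $\mathbf G$ has expected size $1+(2^m-1)2^{-\ell}\le2$, so $f(\ell)\ge m-1$ by Jensen's inequality. Lemma 1 gives each user at least $(m-1)/(h+1)\ge1-\delta$ bits.

*Sequential decoding.* Fix $k\in N_j$ and condition on the earlier users. We use the universal hashing argument of [15]. For fixed $(w,z)$,

$$\mathsf E_{\mathbf G}\,p(\mathbf Gz\mid w,\mathbf G)\le p(z\mid w)+2^{-m}.$$

Jensen's inequality and $p(Z\mid W)\le p(\bar Z_k\mid W)$ give

$$I(W;Y)\le m\log2-H(\mathbf GZ\mid W,\mathbf G)\le\mathsf E\log\big(1+2^mp(\bar Z_k\mid W)\big).$$

Subtract $I(W;\bar Z_k)$, which is at most $I(W;Z_{-k})$, and apply Jensen's inequality again:

$$
\begin{aligned}
I(W;Y)-I(W;Z_{-k})
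&\le\mathsf E\log\Big(\frac{p(\bar Z_k)}{p(\bar Z_k\mid W)}+2^mp(\bar Z_k)\Big)\\
&\le\log\big(1+2^m\operatorname{cp}(\bar Z_k)\big).
\end{aligned}\tag{14}
$$

Put $\lambda_i=1-\operatorname{cp}(X_i)\le1/2$, using the unconditional laws. Call step $j$ *early* if the $\lambda_i$ over $N_j\cup N_{j+1}\cup\cdots$ sum to at least $3h$.

The difference of two independent copies of $X_i$ can be generated by selecting $i$ with probability $2\lambda_i$. It is then a uniform bit if $i$ is selected, and zero otherwise. At an early step, the number $M$ of selected remaining users satisfies

$$\mathsf P\{M<2h\}\le4^h\,\mathsf E\,2^{-M}\le4^he^{-3h}\le2^{-h}.$$

If $M\ge2h$, the difference of the two copies of $Z$ is uniform on a subspace of dimension greater than $h-3b$. It lies in $\{0,d_k\}$ with probability at most $2^{3b-h}$. Hence $2^m\operatorname{cp}(\bar Z_k)\le2^{1-b}\le2/K$. By (7), (8), and (14), the users in early steps have total rate at most $2$.

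The other users have $\sum_i\lambda_i<3h$. The less likely value of $X_i$ has probability at most $\lambda_i$. Thus (9) gives $R_i\le H(X_i)\le H_{\rm b}(\lambda_i)$, where $H_{\rm b}$ is the binary entropy function. By concavity, these users have total rate at most $KH_{\rm b}(3h/K)\le3h\log K$. The sum rate is therefore at most $2+3h\log K=O(\delta^{-1}\log^2K)$, and this bound extends to the convex hull. ∎

## Appendix D: Proof of Lemmas 1–4

### A. Proof of Lemma 1

Take uniform $X_k=U_k$. List the users of $J$ first, and let $\mathsf B=\operatorname{diag}(\mathsf D,\mathsf I)$, which is admissible. The hypothesis with $\mathsf C=0$ gives $R\le\log q$.

Write a matrix in (1) as $\mathsf C=[\mathsf C'\ \mathsf C'']$, where $\mathsf C'$ has $\ell$ columns and rank $c$. The inputs outside $J$ are observed, so the right side of (1) equals

$$H(Z\mid Y,\mathsf C'Z)\le(\ell-c)(\log q-R).$$

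Choose any $\mathcal S$ that completes $\mathsf C$ to an invertible matrix. It contains at least $\ell-c$ of the first $\ell$ indices. The corresponding rows of $\mathsf B$ are supported on $J$, so every $\mathcal T$ in (1) has $|\mathcal T\cap J|\ge\ell-c$. All terms on the left side of (1) are nonnegative, and the inequality follows.

Lowering $R$ makes every inequality strict, so our lower bounds do not rely on the non-strict convention. ∎

### B. Proof of Lemma 2

The $\mu$ columns of the admissible matrix that belong to user $k$ are independent, because those of $\mathsf A\otimes\mathsf I_\mu$ are. Scan the rows of this submatrix in order, and keep each row that is outside the span of the earlier ones. The kept rows, indexed by $\mathcal I$, form an invertible matrix.

As in [1, Appendix B], a nonzero term of its determinant matches these rows with the virtual users along nonzero entries. Adding the corresponding inequalities (2) gives

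$$tR_k\le H(\text{symbols of user }k)-\sum_{j\in\mathcal I}H(W_{\mathsf B_j}\mid Y^t,X^t_{J^c},W_{\mathsf B^{j-1}}).$$

The variables $V_{jk}$, $j\in\mathcal I$, determine the symbols of user $k$. Each other $V_{jk}$ is a function of earlier ones. By the chain rule and independence across users, the first term equals $\sum_{j\in\mathcal I}H(V_{jk}\mid V^{j-1})$.

In each subtracted entropy, condition further on $V^{j-1}$ and on all symbols of the users outside $J$. The result is $H(W_j\mid Y^t,V^{j-1})$. Thus $tR_k\le\sum_{j\in\mathcal I}\xi_{jk}(Y^t)$, which implies the first claim.

For the basic scheme, $V_{jk}=\mathsf B_{jk}U_k$, and $\mathcal I$ consists of the first row that involves user $k$. This gives (7). ∎

### C. Proof of Lemma 3

Write $T=\bar Z_k$ and $\Delta(v)=\|p_{X_k|V_k=v}-p_{X_k}\|^2$, so that $\Delta(v)\le2$. Let $\nu_w$ be the conditional law of $Z_{-k}+d_kX'$ given $W=w$, where $X'$ is a copy of $X_k$ independent of everything else. We have

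$$\|p_{Z|w}-p_Z\|^2\le(1+\eta)\|p_{Z|w}-\nu_w\|^2+(1+\eta^{-1})\|\nu_w-p_Z\|^2.\tag{15}$$

Convolution does not increase $\ell_1$ distance. Hence Pinsker's inequality gives

$$\mathsf E\|\nu_W-p_Z\|^2\le\mathsf E\|p_{Z_{-k}|W}-p_{Z_{-k}}\|_1^2\le2I(W;Z_{-k}).\tag{16}$$

For the other term, define a function $f_{v,z}$, supported on the line $z+\mathbb F_qd_k$, by

$$f_{v,z}(z+d_kx)=p_{X_k|V_k}(x|v)-p_{X_k}(x).$$

Then $\|f_{v,z}\|^2=\Delta(v)$. Given $V_k$, the input $X_k$ is independent of $(W,Z_{-k})$. Therefore

$$p_{Z|w}-\nu_w=\sum_\tau p(\tau|w)\,\mathsf E[f_{V_k,Z_{-k}}\mid W=w,T=\tau].$$

Different values of $\tau$ contribute functions with disjoint supports. Convexity of the squared norm gives

$$\mathsf E\|p_{Z|W}-\nu_W\|^2\le\mathsf E\big[p(T|W)\,\Delta(V_k)\big].$$

Let $\mathcal E$ be the event $p(T|W)>(1+\eta)p(T)$. Since $T$ and $V_k$ are independent,

$$\mathsf E\big[p(T|W)\,\Delta(V_k)\big]\le(1+\eta)\operatorname{cp}(T)\,\Delta_k+2\,\mathsf P(\mathcal E).\tag{17}$$

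Put $\phi(x)=x\log x-x+1$. This function is nonnegative, and $\phi(x)/x$ increases for $x\ge1$. Thus

$$I(W;Z_{-k})\ge I(W;T)=\sum_{w,\tau}p(w)p(\tau)\,\phi\Big(\frac{p(\tau|w)}{p(\tau)}\Big)\ge\frac{\phi(1+\eta)}{1+\eta}\,\mathsf P(\mathcal E).\tag{18}$$

Combining (15)–(18), we obtain

$$\mathsf E\|p_{Z|W}-p_Z\|^2\le(1+\eta)^2\operatorname{cp}(T)\,\Delta_k+C_\eta\,I(W;Z_{-k}),$$

where $C_\eta=2(1+\eta^{-1})+2(1+\eta)^2/\phi(1+\eta)$. Choose $\epsilon$ so small that

$$\frac1{1-\epsilon^2}\le1+\eta\qquad\text{and}\qquad\frac{\epsilon^2C_\eta}{2(1-\epsilon^2)}\le1 .$$

The upper bound in (5) now gives the lemma. ∎

### D. Proof of Lemma 4

Let $e=(X_i-X_i')_{i\ne k}$, where $X'$ is an independent copy of the input vector. The weight of $e$ is distributed as $M=\sum_{i\ne k}\chi_i$. Moreover, $\operatorname{cp}(\bar Z_k)=\mathsf P\{e\in\mathcal C\}$, where

$$\mathcal C=\Big\{c:\ \sum_{i\ne k}c_id_i\in\mathbb F_qd_k\Big\}.$$

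This linear code has minimum distance at least $2s+1$. A nonzero word of smaller weight would give a dependence among at most $2s+1$ columns of $\mathsf D$.

We apply a weighted sphere-packing argument. From a codeword of weight $w$, form $\binom ws$ vectors by setting $s$ of its nonzero entries to zero. The coordinates of $e$ are independent, and $\mathsf P\{e_i=0\}\ge\mathsf P\{e_i=x\}$ for every $x$ by the Cauchy–Schwarz inequality. Each of these vectors is therefore at least as likely as the codeword. Distinct codewords give distinct vectors, since otherwise they would be within distance $2s$ of each other. Hence

$$\mathsf P\{e\in\mathcal C\}\le\mathsf P\{M=0\}+\sum_{w\ge2s+1}\binom ws^{-1}\mathsf P\{M=w-s\}\le\mathsf E\,\theta(M).\qquad∎$$
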